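# Non-i.i.d. Mixed-State Sources and the Limits of the Generalized Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized capacity theorem states that independent copies of a mixed state, shared with a reference, are best transmitted by first compressing them into bits and qubits. In particular, their compressed size per channel use never exceeds the classical capacity. We ask whether this remains true for an arbitrary sequence of mixed states. For all $\epsilon,\eta,r>0$, we construct a finite-dimensional memoryless channel with zero quantum capacity and classical capacity at most $\eta$ that violates it. For large $n$, it transmits in $n$ uses, with fidelity $1-\epsilon$, a source that $rn$ qubits and unlimited classical memory can store only with exponentially small fidelity. For an infinite-dimensional channel with the same capacity bounds, the error vanishes and $rn$ can be replaced by any polynomial. In contrast, we prove that finite-dimensional entanglement-breaking channels obey source–channel separation for all sources at vanishing error. For classical channels we also find the exact worst case at non-vanishing error. Suppose that classical storage at $\lambda$ times the capacity has vanishing fidelity, where $\frac{T+1}{T}<\lambda<\frac{T}{T-1}$ for an integer $T\ge1$. Then the largest possible transmission fidelity is $\cos\frac{\pi}{T+2}$. Whether a fixed finite-dimensional channel can show a linear gap at vanishing error remains open.

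## I. Introduction and Background

Shannon's separation theorem allows one to transmit a source in two steps: compress it, then protect the result with a channel code. Quantum versions are known when the reference system purifies the source [2, 3]. When the joint state $\rho^{A'R}$ of source and reference is mixed, less has to be preserved. The Koashi–Imoto decomposition splits $A'$ into a classical part $C$, a quantum part $Q$ and a redundant part. The optimal compression rate for independent copies is then $S(CQ)$ [4, 5].

Khanian [1] extended separation to such sources. The generalized capacity $C_G(\rho^{A'R},\mathcal N)$ is the largest asymptotic value of $mS(CQ)/n$ for which $m$ copies can be sent through $n$ uses of $\mathcal N$ with vanishing error. Write $C_C$ and $C_Q$ for the classical and quantum capacities.

**Theorem 1** ([1]). *For a finite-dimensional source and channel, $C_G(\rho^{A'R},\mathcal N)=R_Q^*+R_C^*$, where $(R_Q^*,R_C^*)$ is the farthest point of the Devetak–Shor region [6] in the direction $(S(Q|C),S(C))$. In particular, $C_G(\rho^{A'R},\mathcal N)\le C_C(\mathcal N)$.*

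Exponential strong converses have since been proved for the compression of i.i.d. mixed states [7], and for $C_C$ and $C_Q$ of all finite-dimensional channels [8, 9]. The compression cost of a mixed source can be far larger than its mutual information with the reference [10]. For i.i.d. sources, Theorem 1 says that a noisy channel has to pay this cost in full.

One might expect the same for every source, as long as the channel is memoryless. Compression extends to arbitrary sources with a purifying reference [11], and the classical counterexample to separation in [12] uses a channel that varies in time.

In this paper we show that the expectation is false. A memoryless channel with almost no capacity can transmit non-i.i.d. mixed sources that need arbitrarily many qubits per channel use. This happens at any fixed error in finite dimension, and at vanishing error in infinite dimension. We also show that finite-dimensional entanglement-breaking channels have no such gap at vanishing error, and we determine the largest gap that classical channels can have at non-vanishing error.

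The starting point is that a code only has to return the same mixed state. It may therefore shift the components of a mixture. Suppose that a state remains expensive to store after passing through $T$ channels in series. A mixture of its $T+1$ successive versions is then expensive too, and one more passage hardly changes it. Mixtures and superpositions of this kind are used in entanglement catalysis [13] and in coherent state exchange [14]. Our main task is to build a channel that has almost no capacity but preserves a large amount of entanglement through many passages.

That channel is a variant of the retro-correctable channels of [15]. The regularized capacity bounds for such channels in [16, 17] rely on random unitaries that are announced to the receiver. Our argument can afford neither to forward this long record nor to forget it. We use instead a measurement built from the entangled subspaces of [18], in the spirit of information locking [19], together with random sampling as in the bounded-storage model [20]. Our converse bounds combine Wyner's sampling argument [21] with an inequality of Fejér, whose operator form is due to Haagerup and de la Harpe [22].

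Section II defines the task and Section III states the results. Sections IV and V contain the converse proofs and the constructions, and Section VI discusses what remains open. The appendices prove two lemmas and collect the standard facts (F1)–(F6).

**Notation.** Logarithms are binary, and $|A|$ is the dimension of $A$. Systems are finite-dimensional, except for the channel input and output in Theorem 4(ii). The letter $S$ denotes von Neumann entropy, $D(\cdot\|\cdot)$ is the relative entropy, and $\pi^A=\mathbb 1/|A|$. We use $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$, also for unnormalized $\tau\ge0$. We write $z_+=\max(z,0)$ and omit identity maps on $R$.

## II. The transmission task

A *source* is any sequence of states $\rho_n^{A'R}$, where $A'$ and $R$ may depend on $n$. Alice holds $A'$, and neither party can act on $R$. Alice and Bob share no entanglement or randomness.

**Definition 2.** The *transmission fidelity* of $\rho^{A'R}$ over $n$ uses of $\mathcal N$ is
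$$F_{\mathcal N}(\rho,n)=\sup_{\mathcal E,\mathcal D}F\big(\rho,\ \mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal E(\rho)\big),$$
where $\mathcal E$ and $\mathcal D$ are CPTP maps. The *storage fidelity* $F_{\rm mem}(\rho,q,c)$ is the same supremum with $\mathcal N^{\otimes n}$ replaced by a noiseless memory. This memory consists of a quantum system of dimension at most $2^q$ and a classical register with at most $2^c$ values. The value $c=\infty$ allows any finite classical register.

**Remark 3.** For $\rho_n=\rho^{\otimes m_n}$ this is the task of [1]. In that case, Theorem 1 and [5] say that $F_{\mathcal N}(\rho_n,n)\to1$ implies $F_{\rm mem}(\rho_n,nr,0)\to1$ for every $r>C_C(\mathcal N)$. This is the statement we try to extend. For a general source, the entropy $S(CQ)$ of $\rho_n$ is a poor measure of size, because it can jump under arbitrarily small perturbations. We therefore measure size by the storage fidelity.

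## III. Main Results

Our main result is that the capacities of a channel place no limit on the size of the sources it can transmit.

**Theorem 4.** *Let $\eta>0$.*

*(i) For all $\epsilon,r>0$ there are a finite-dimensional channel $\mathcal N$ with $C_Q(\mathcal N)=0$ and $C_C(\mathcal N)\le\eta$, and a source such that, for all large $n$,*
$$F_{\mathcal N}(\rho_n,n)\ge1-\epsilon,\qquad F_{\rm mem}(\rho_n,nr,\infty)\le2^{-n}.$$

*(ii) There are a channel $\mathcal N$ between separable Hilbert spaces with $C_Q(\mathcal N)=0$ and $C_C(\mathcal N)\le\eta$, and a source such that*
$$F_{\mathcal N}(\rho_n,n)\to1,\qquad F_{\rm mem}(\rho_n,n^a,\infty)\to0\quad\text{for every fixed }a.$$

By Theorem 1, the channel in (i) has generalized capacity at most $\eta$ for every i.i.d. source.

At vanishing error, a qubit channel with zero quantum capacity already produces every sublinear gap.

**Proposition 5.** *Let $\mathcal N$ be the qubit erasure channel with erasure probability $\frac12$. For every sequence $q_n=o(n)$ there is a source with $F_{\mathcal N}(\rho_n,n)\to1$ and $F_{\rm mem}(\rho_n,q_n,\infty)\to0$.*

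If the channel breaks entanglement, separation needs no assumption on the source.

**Theorem 6.** *Let $\mathcal N$ be a finite-dimensional entanglement-breaking channel. If $F_{\mathcal N}(\rho_n,n)\to1$, then $F_{\rm mem}(\rho_n,0,nr)\to1$ for every $r>C_C(\mathcal N)$.*

The opposite direction is immediate. If $F_{\rm mem}(\rho_n,0,nr)\to1$ for some $r<C_C(\mathcal N)$, then a classical code with small maximal error transmits the source. With shared randomness, Theorem 6 for classical channels would follow from the reverse Shannon theorem [23]. Our storage code uses none.

At non-vanishing error, even classical channels violate separation, and we can say exactly by how much.

**Theorem 7.** *Let $T\ge1$ be an integer.*

*(i) Let $W$ be a classical channel with finite alphabets, and let $r>\frac{T+1}{T}C_C(W)$. Every source with $F_{\rm mem}(\rho_n,0,nr)\to0$ satisfies*
$$\limsup_{n\to\infty}F_W(\rho_n,n)\le\cos\frac{\pi}{T+2}.$$

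*(ii) Let $0<\lambda<\frac{T}{T-1}$, with no upper restriction if $T=1$. There are a classical channel $W$ with finite alphabets and $C_C(W)>0$, and a classical source, such that $F_{\rm mem}(\rho_n,0,n\lambda C_C(W))\to0$ and*
$$\liminf_{n\to\infty}F_W(\rho_n,n)\ge\cos\frac{\pi}{T+2}.$$

The worst case over classical channels is thus a staircase in $\lambda$. The fidelity is $\frac12$ for $\lambda>2$, it is $1/\sqrt2$ for $\frac32<\lambda<2$, it is $\cos\frac\pi5$ for $\frac43<\lambda<\frac32$, and so on. We do not determine the values at the jumps.

## IV. Converse Proofs

Here we prove Theorem 6 and Theorem 7(i). Let $\Lambda=\Lambda_n=\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal E$ be an optimal code for $\rho=\rho_n$. Its input and output are the same system, so it can be iterated. We will simulate its powers with a small classical memory. The following lemma, proved in Appendix A, turns information about the powers into a bound on $\Lambda$ itself.

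**Lemma 8.** *Let $\Lambda_n$ be channels on $A'$ such that $F(\rho_n,\Lambda_n^k\rho_n)\to0$ for every fixed $k\ge T+1$. Then $\limsup_n F(\rho_n,\Lambda_n\rho_n)\le\cos\frac{\pi}{T+2}$.*

Write the entanglement-breaking channel $\mathcal N$ as a measurement with finitely many outcomes followed by a state preparation. Fix $T$ and $k$, and apply $\Lambda$ to the source $k$ times. We define random variables $X,Y_1,\dots,Y_{T+1}$ in one of two ways.

- For Theorem 7(i), the channel is classical and $k\ge T+1$. Then $X$ is the input word of round 1, and $Y_t$ is the output word of round $t$.
- For Theorem 6, we take $k=2T+3$. Then $X$ is the measurement record of round 1, and $Y_t$ is the record of round $2t+1$.

In both cases these variables form a Markov chain. Let $p$ and $\nu_t$ be the distributions of $X$ and $Y_t$. Let $\rho_x$ be the state of $R$ given $X=x$, and let $\theta_{t,y}$ be the final state of $A'$ given $Y_t=y$. Then
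$$\Lambda^k\rho=\mathbb E\big[\theta_{T+1,Y_{T+1}}\otimes\rho_X\big].$$
Define the densities
$$f_t(x,y)=\frac{\Pr(Y_t=y\mid X=x)}{\nu_t(y)},\qquad g_t(y,y')=\frac{\Pr(Y_{t+1}=y'\mid Y_t=y)}{\nu_{t+1}(y')}.$$

Fix $\delta>0$ and put $L=2^{n(C_C+\delta)}$. Each transition $X\to Y_t$ or $Y_t\to Y_{t+1}$ can be realized by preparing a state, sending it through $\mathcal N^{\otimes n}$ and measuring the output. In the second case above, this is the role of the even rounds. Hence (F4) gives
$$\Pr\big(f_t(X,Y_t)>L\big)\to0,\qquad \Pr\big(g_t(Y_t,Y_{t+1})>L\big)\to0. \tag{1}$$

For $\Gamma\ge1$ and $1\le t\le T$, let $E_t$ be the event
$$f_t(X,Y_t)\le L,\qquad g_t(Y_t,Y_{t+1})\le L,\qquad f_t(X,Y_t)\le\Gamma f_{t+1}(X,Y_{t+1}).$$
The last condition says that step $t$ loses at most $\log\Gamma$ bits of information about $X$. The part of the output that comes from this event is
$$\tau_t=\mathbb E\big[1_{E_t}\,\theta_{T+1,Y_{T+1}}\otimes\rho_X\big].$$

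**Lemma 9.** *For every integer $M\ge1$,*
$$F(\rho,\tau_t)\le F_{\rm mem}(\rho,0,\log M)+(4L\Gamma/M)^{1/4}.$$

*Proof.* Put $u(x,y,y')=f_t(x,y)g_t(y,y')1_{E_t}$ and $h(x,y')=\sum_y\nu_t(y)u(x,y,y')$. Then
$$\tau_t=\sum_{x,y'}p(x)\nu_{t+1}(y')\,h(x,y')\,\theta_{t+1,y'}\otimes\rho_x. \tag{2}$$
We have $u\le L\Gamma f_{t+1}(x,y')$ and $h\le f_{t+1}(x,y')$.

Draw $y_1,\dots,y_M$ independently from $\nu_t$. With $\tilde f=f_t\,1_{\{f_t\le L\}}$, define
$$\hat h(x,y')=\frac1M\sum_iu(x,y_i,y'),\qquad s(x)=\frac1M\sum_i\tilde f(x,y_i).$$
The first average has mean $h$ and variance at most $L\Gamma f_{t+1}^2/M$. The second has mean at most 1 and variance at most $L/M$. Therefore
$$\mathbb E|\hat h-h|\le f_{t+1}\sqrt{L\Gamma/M},\qquad \mathbb E\,(s-1)_+\le\sqrt{L/M}. \tag{3}$$

Consider the following storage code. Alice generates $X$ herself from $A'$. She stores the index $i$ with probability $\tilde f(X,y_i)/(M\max\{1,s(X)\})$, and assigns any remaining probability to the index 1. Bob prepares $\theta_{t,y_i}$. By the Markov property,
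$$\theta_{t,y}=\sum_{y'}\nu_{t+1}(y')g_t(y,y')\,\theta_{t+1,y'}.$$
Since $u\le\tilde fg_t$, the output $\tau'$ of this code dominates the operator (2) with $h$ replaced by $\hat h/\max\{1,s\}$.

Now $\sum_{y'}\nu_{t+1}(y')\hat h(x,y')\le s(x)$, so the division by $\max\{1,s\}$ removes weight at most $(s(x)-1)_+$. Also, $\sum_{y'}\nu_{t+1}(y')f_{t+1}(x,y')=1$. By (3), some choice of the $y_i$ gives $\tau_t\le\tau'+\zeta$ with $\zeta\ge0$ and $\operatorname{Tr}\zeta\le2\sqrt{L\Gamma/M}$. The claim follows from (F1). ∎

*Proof of Theorem 7(i).* Take $\Gamma=(L2^{n\delta})^{1/T}$ and $M=\lfloor2^{nr}\rfloor$. Since $r>\frac{T+1}{T}C_C$, we have $L\Gamma/M\to0$ for small enough $\delta$.

Suppose that none of the events in (1) occurs and none of $E_1,\dots,E_T$ occurs. Then the density drops by more than a factor $\Gamma$ at each of the $T$ steps, so
$$f_{T+1}(X,Y_{T+1})<L\Gamma^{-T}=2^{-n\delta}.$$
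By the definition of $f_{T+1}$, this has probability at most $2^{-n\delta}$. Thus $\Pr(E_1\cup\dots\cup E_T)\to1$. For every fixed $k\ge T+1$ we obtain
$$F(\rho,\Lambda^k\rho)\le\sum_{t=1}^TF(\rho,\tau_t)+o(1)\le T\,F_{\rm mem}(\rho,0,nr)+o(1),$$
using (F1) and then Lemma 9. The right side tends to zero, and Lemma 8 completes the proof. ∎

*Proof of Theorem 6.* Take $\Gamma=2^{n\delta}$ and $M=\lfloor2^{nr}\rfloor$, where $C_C+2\delta<r$. Let
$$\Delta_t=\log\frac{f_t(X,Y_t)}{f_{t+1}(X,Y_{t+1})}.$$
The means telescope, and the Holevo bound gives
$$\sum_{t=1}^T\mathbb E\Delta_t=I(X:Y_1)-I(X:Y_{T+1})\le nC_C.$$
Moreover,
$$\mathbb E\,2^{-\Delta_t}\le\sum_{x,y,y'}p(x)\nu_t(y)\nu_{t+1}(y')g_t(y,y')f_{t+1}(x,y')=1,$$
so the negative part of $\Delta_t$ has mean at most 1. Hence some $t\le T$ satisfies $\mathbb E(\Delta_t)_+\le nC_C/T+1$.

For this $t$, Markov's inequality and (1) give $\Pr(E_t)\ge1-C_C/(\delta T)-o(1)$. By (F1) and Lemma 9,
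$$F(\rho,\Lambda^{2T+3}\rho)\le F_{\rm mem}(\rho,0,nr)+\sqrt{C_C/(\delta T)}+o(1).$$
The left side tends to 1, because $\|\rho-\Lambda^k\rho\|_1\le k\|\rho-\Lambda\rho\|_1\to0$. Let $n\to\infty$ and then $T\to\infty$. ∎

## V. Achievability Proofs

All our sources have the same form. Given states $\sigma_0,\dots,\sigma_T$ on systems $A'_jR$, their *clock mixture* is the state
$$\rho=\bigoplus_{j=0}^Tw_j\sigma_j,\qquad w_j=\frac{2}{T+2}\sin^2\frac{\pi(j+1)}{T+2},$$
with $A'=\bigoplus_jA'_j$. The label $j$ is part of Alice's system.

**Lemma 10.** *If a channel $\Lambda$ on $A'$ satisfies $\Lambda\sigma_j\ge(1-\delta)\sigma_{j+1}$ for all $j<T$, then $F(\rho,\Lambda\rho)\ge\sqrt{1-\delta}\,\cos\frac{\pi}{T+2}$.*

*Proof.* We have $\Lambda\rho\ge(1-\delta)\bigoplus_{j\ge1}w_{j-1}\sigma_j$. So the fidelity is at least $\sqrt{1-\delta}\sum_{j=1}^T\sqrt{w_{j-1}w_j}$. The vector $(\sqrt{w_j})_j$ is a unit eigenvector of the adjacency matrix of a path, with eigenvalue $2\cos\frac{\pi}{T+2}$. The sum is half of this eigenvalue. ∎

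We begin with the simplest application.

### Proof of Proposition 5

By increasing $q_n$, we may assume that it is an integer and that $q_n\ge\sqrt n$. Let $T$ be the largest integer with $m_0:=2q_n4^T\le n/4$, so that $T\to\infty$. Put $m_j=4^{-j}m_0$.

The reference consists of $m_0$ qubits. In $\sigma_j$, Alice holds the classical description of a uniformly random set $I$ of $m_j$ positions, together with $m_j$ qubits that are maximally entangled with $R_I$. The rest of $R$ is maximally mixed.

Alice sends her qubits uncoded. She sends $(j,I)$ with a classical code over the last $\lfloor3n/4\rfloor$ uses. The rate of this code is at most $\frac13+o(1)$, which is below the capacity $\frac12$, so its maximal error vanishes. For $j<T$, Chebyshev's inequality shows that at least $m_{j+1}$ qubits arrive, except with probability $O(n^{-1/2})$. Bob keeps a uniformly random set of $m_{j+1}$ of them and updates $j$ and $I$. By Lemma 10, the fidelity tends to 1.

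Now test the output of a memory as follows. Read $(j,I)$ and project onto the maximally entangled state with $R_I$. The source passes with certainty. By (F2), the output of a memory with $q_n$ qubits passes with probability at most $2^{q_n-m_T}=2^{-q_n}$. By (F1), the storage fidelity vanishes. ∎

### Proof of Theorem 4

The preceding protocol spends more classical bits than the number of qubits it preserves. To avoid this we use the following channels, which are constructed in Appendix B.

**Lemma 11.** *There is a constant $b_*$ with the following property. For every integer $d$ with $b=\log d\ge b_*$, there is a non-constant channel $\mathcal P_d:\mathbb C^{d'}\to B=\mathbb C^d$ such that:*

1. *$b^3\le\log d'\le b^4$.*
2. *$\mathcal P_d$ has a representation with at most $b^9d'/d$ Kraus operators.*
3. *For every $m$, every system $Z$ and every input state on $(\mathbb C^{d'})^{\otimes m}\otimes Z$, the output of $\mathcal P_d^{\otimes m}$ satisfies*
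$$mb-S(B^m|Z)\le\frac{3m}{b}+\frac{\log|Z|}{b^2}.$$

Any channel with these dimensions needs at least $d'/d$ Kraus operators. Property 2 therefore says that $\mathcal P_d$ has almost as small an environment as a partial trace. Property 3 says that it nevertheless conveys almost nothing, even on entangled inputs.

**The channel.** Choose $d_1$ with $\log d_1\ge\max\{b_*,8,8/\eta\}$, and let $d_{t+1}$ be the input dimension of $\mathcal P_{d_t}$. Put $b_t=\log d_t$. Property 1 gives
$$b_T\ge2^{3^T},\qquad\log b_{2T}\le4^T\log b_T. \tag{4}$$

Identify $B_t=\mathbb C^{d_t}$ with the span of the first $d_t$ basis vectors of $\ell^2$. Let $\mathcal T_t:\ell^2\to B_{t+1}$ be a channel that acts as the identity on states supported in $B_{t+1}$. Define
$$\mathcal N(\varphi)=\tfrac12|\bot\rangle\langle\bot|\ \oplus\ \bigoplus_{t\ge1}2^{-t-1}\,\mathcal P_{d_t}(\mathcal T_t(\varphi)).$$
Thus the channel either erases its input or takes a random *branch* $t$, which Bob sees. Let $\mathcal N^{(T)}$ be the finite-dimensional channel obtained by restricting the input to $B_{2T}$ and replacing the branches $t\ge2T$ by erasure. Everything below applies to both channels.

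**Its capacities.** The channel is a post-processing of an erasure channel with erasure probability $\frac12$. Hence $C_Q=0$ [24].

For the classical capacity, fix the branches taken by $n$ uses, and suppose that $n_t$ of them take branch $t$. Let $Z_t$ denote all outputs from branches below $t$, so that $\log|Z_t|\le nb_t$. For any input, the relative entropy between the output $\tau$ and the maximally mixed state $\pi$ is
$$D(\tau\|\pi)=\sum_t\big[n_tb_t-S(B_t^{n_t}|Z_t)\big]\le\sum_t\frac{4n}{b_t}\le\frac{8n}{b_1}\le n\eta.$$
The equality is the chain rule. The first inequality is property 3, and the second uses $b_{t+1}\ge2b_t$.

The branches are independent of the input and are part of the output. The Holevo information of any ensemble is therefore an average of quantities that are each at most $n\eta$. This proves $C_C\le\eta$.

**The source.** Let $1\le T\le\frac13\sqrt{\log n}$, and put $\beta=\sum_{t=T}^{2T-1}(t+2)\le3T^2$. Define
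$$m_T=\lfloor2^{-\beta-1}n\rfloor,\qquad m_{t+1}=2^{t+2}m_t\quad(T\le t<2T).$$
Then
$$m_{2T}\le n/2,\qquad m_T\ge2^{-3T^2-2}n\ge n^{2/3}/4. \tag{5}$$

The channel $\Phi_t:B_{t+1}^{m_{t+1}}\to B_t^{m_t}$ selects a uniformly random set of $m_t$ of its input systems and discards the others. It applies $\mathcal P_{d_t}$ to each selected system, outputs the results in their original order, and forgets the selection.

Let $\omega_{2T}$ be a maximally entangled state of $B_{2T}^{m_{2T}}$ and an isomorphic reference $R$. Put $\omega_t=\Phi_t(\omega_{t+1})$ for $t=2T-1,\dots,T$. The source $\rho_n$ is the clock mixture of the states $\sigma_j=\omega_{2T-j}$.

**Transmission.** Alice reads the clock and sends its value over the last $\lfloor n/2\rfloor$ uses. Since $\mathcal P_{d_1}$ is not constant, two fixed inputs and a fixed measurement give a classical channel of positive capacity. This classical channel does not depend on $T$. The clock therefore arrives with vanishing maximal error.

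If her component is $\omega_{t+1}$ with $T\le t<2T$, Alice also puts her $m_{t+1}$ systems into the first $m_{t+1}$ uses. The number of these uses that take branch $t$ is binomial with mean $2m_t$. By Chebyshev's inequality and (5), it is at least $m_t$ except with probability $2/m_t\le8n^{-2/3}$.

Bob keeps a uniformly random set of $m_t$ of those outputs, discards everything else, and advances the clock. By symmetry the selected set is uniform, so on success this implements $\Phi_t$ exactly. Lemma 10 gives
$$F_{\mathcal N}(\rho_n,n)\ge(1-o(1))\cos\frac{\pi}{T+2}, \tag{6}$$
where $o(1)\to0$ as $n\to\infty$, uniformly over the allowed $T$.

**Storage.** There are at most $2^{m_{t+1}}$ selections. By property 2 and (5), the number of Kraus operators needed for $\Phi_t$ is at most
$$2^{m_{t+1}}\,d_{t+1}^{\,m_{t+1}-m_t}\Big(\frac{b_t^9d_{t+1}}{d_t}\Big)^{m_t}\le b_{2T}^{5n}\,\frac{d_{t+1}^{\,m_{t+1}}}{d_t^{\,m_t}}.$$
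The state $\omega_{2T}$ is pure, and the dimension ratios telescope. Hence
$$\operatorname{rank}\omega_t\le b_{2T}^{5nT}\frac{|R|}{d_t^{\,m_t}}\le b_{2T}^{5nT}\frac{|R|}{d_T^{\,m_T}}.$$
Summing over the $T+1$ components and using (4) and (5), we obtain
$$\log\frac{\operatorname{rank}\rho_n}{|R|}\le6nT\log b_{2T}-m_Tb_T\le-n\Big(2^{-3T^2-2}b_T-6T4^T\log b_T\Big).$$
Since $b_T\ge2^{3^T}$, there is an absolute constant $T_*$ such that for $T\ge T_*$ the bracket is at least $2\sqrt{b_T}\ge2\cdot2^{2^T}$.

The marginal $\rho_n^R$ is maximally mixed. By (F2), the output $\tau$ of any memory with $q$ qubits satisfies $\tau\le2^q\,\mathbb 1/|R|$. Apply (F1) with the projector onto the support of $\rho_n$. For $T\ge T_*$ this gives
$$F_{\rm mem}(\rho_n,q,\infty)^2\le2^q\,\frac{\operatorname{rank}\rho_n}{|R|},\qquad\text{and so}\qquad F_{\rm mem}\big(\rho_n,\,n2^{2^T},\,\infty\big)\le2^{-n}. \tag{7}$$

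For part (i), fix $T\ge T_*$ with $2^{2^T}\ge r$ and $\cos\frac{\pi}{T+2}>1-\epsilon$, and use $\mathcal N^{(T)}$. For part (ii), use $\mathcal N$ with $T=\lfloor\frac13\sqrt{\log n}\rfloor$. Then $2^T/\log n\to\infty$, so $2^{2^T}$ exceeds every polynomial in $n$. In both cases (6) and (7) give the claim. ∎

### Proof of Theorem 7(ii)

Let $\mathbb F$ be a field with $v$ elements, let $k\ge2$, and put $\Sigma=\mathbb F^k\setminus\{0\}$. The channel $W_0$ maps $x\in\Sigma$ to a uniformly random solution $y$ of $x\cdot y=1$. The channel $W$ acts on $\Sigma^T$, as $W_0$ on the first coordinate and noiselessly on the others. It is doubly stochastic, and each row is uniform on $v^{k-1}$ outputs. Hence
$$0<C_C(W)=T\log|\Sigma|-(k-1)\log v\le\big((T-1)k+1\big)\log v. \tag{8}$$

Put $m=n-\lceil\sqrt n\rceil$. The reference holds $T$ independent uniform blocks from $\Sigma^m$. In $\sigma_j$, Alice holds a copy in which the first $j$ blocks have passed through $W_0^{\otimes m}$. Let $\rho_n$ be the clock mixture.

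For $j<T$, Alice sends block $j+1$ through the noisy coordinate and the other blocks through the noiseless ones. She sends $j$ over the remaining uses. Lemma 10 gives the required transmission fidelity.

To bound the storage fidelity, let $1/s=1-1/k$, and let $H$ be the matrix $H_{xy}=1_{\{x\cdot y=1\}}$ on $\Sigma$. In terms of the additive characters $\chi$ of $\mathbb F$,
$$H_{xy}=\frac1v\sum_\chi\overline{\chi(1)}\,\chi(x\cdot y).$$
For the trivial character, the matrix $[\chi(x\cdot y)]$ has $s\to k$ norm $|\Sigma|^{2/k}\le v^2$. For any other character, it has $1\to\infty$ norm 1 and $2\to2$ norm at most $v^{k/2}$. By (F6), its $s\to k$ norm is then at most $v$. It follows that $\|H\|_{s\to k}\le2v$.

The distribution $\sigma_j$ is uniform on a set $\Omega_j$ of size $|\Sigma|^{mT}v^{(k-1)mj}$. The indicator matrix of $\Omega_j$ is $H^{\otimes mj}\otimes\mathbb 1$. By (F6), its $s\to k$ norm is at most $(2v)^{mj}$.

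Consider a storage code with $M$ classical messages. Dephasing its output cannot reduce the fidelity. After dephasing, the part of the output with clock value $j$ has the form
$$\tau(x,y)=\sum_{i=1}^M\mu_i\,a_i(x)\,c_i(y),$$
where $\mu$ and $a_i$ are probability vectors and $c_i$ is a subprobability vector. Since $z\mapsto z^{1/s}$ is subadditive,
$$\sum_{\Omega_j}\tau^{1/s}\le\sum_i\mu_i^{1/s}\sum_{(x,y)\in\Omega_j}a_i(x)^{1/s}c_i(y)^{1/s}\le M^{1/k}(2v)^{mj}.$$
Consequently,
$$\Big(\sum\sqrt{\sigma_j\tau}\Big)^2\le\Big(\sum\sigma_j^{1/k}\tau^{1/s}\Big)\Big(\sum\sigma_j^{1/s}\tau^{1/k}\Big)\le\Big(\frac{M}{|\Omega_j|}\Big)^{1/k}(2v)^{mj}\le\Big(\frac{M(2^kv)^{mT}}{|\Sigma|^{mT}}\Big)^{1/k}.$$
The first step is Cauchy–Schwarz. In the second step, Hölder's inequality bounds the second factor by 1.

Summing over $j$, the storage fidelity at rate $\lambda C_C(W)$ vanishes provided that
$$\lambda C_C(W)<T\big(\log|\Sigma|-k-\log v\big).$$
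Since $\lambda(T-1)<T$, we can choose $k$ with $\lambda((T-1)k+1)<T(k-1)$. By (8), the condition then holds for all large $v$. ∎

## VI. Discussion

For i.i.d. sources, the generalized capacity is largest when the source is classical [1]. Without independence, a channel with almost no classical capacity can transmit highly entangled sources. The rank bound in Section V shows that the sources of Theorem 4 have conditional entropy $S(A'|R)\le-2n\,2^{2^T}$. Theorem 4(i) also rules out any bound on the storage rate of transmissible sources that depends only on the error and on upper bounds for $C_C$ and $C_Q$.

This is consistent with the strong converses [8, 9]. Our code does not approximate the identity map on the source. It moves each component of the mixture to an orthogonal one, and only the mixture as a whole is nearly preserved. Classical channels can do the same, but Theorem 7 limits their gain to a factor $T/(T-1)$ at fidelity $\cos\frac{\pi}{T+2}$.

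Two limitations remain. First, our sources are chosen separately for each block length, and we make no claim about stationary sources. Second, the dimension in Theorem 4(i) grows as $\epsilon\to0$. We do not know whether one finite-dimensional channel can violate separation by a linear amount at vanishing error. Proposition 5 shows that every sublinear gap occurs, and Theorem 6 shows that a channel with a linear gap cannot be entanglement-breaking.

## Appendix A: Proof of Lemma 8

Fix $n$ and drop it from the notation. Let $|\psi\rangle^{A'RR'}$ purify $\rho$, and let $V_\Lambda:A'\to A'E$ be a Stinespring isometry of $\Lambda$. By Uhlmann's theorem, there is a unitary $U$ on $R'E$ such that the contraction
$$V=\langle0|^E\,U\,V_\Lambda$$
on $A'RR'$ satisfies $\langle\psi|V|\psi\rangle=F(\rho,\Lambda\rho)$. Put $c_k=\langle\psi|V^k|\psi\rangle$.

Give each factor of $V^k$ its own environment $E_i$. The unitary $U_i$ acts on $R'E_i$, so it commutes with the later isometries. Therefore
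$$V^k=\langle0\cdots0|\,(U_k\cdots U_1)\,(V_{\Lambda,k}\cdots V_{\Lambda,1}).$$
The last bracket is a Stinespring isometry of $\Lambda^k$, and the unitaries act only on purifying systems. Uhlmann's theorem now gives $|c_k|\le F(\rho,\Lambda^k\rho)$.

For $|z|<1$, let $\phi=(\mathbb 1-zV)^{-1}\psi$. Then
$$1+2\operatorname{Re}\sum_{k\ge1}c_kz^k=\operatorname{Re}\big\langle(\mathbb 1-zV)\phi,\ (\mathbb 1+zV)\phi\big\rangle=\|\phi\|^2-\|zV\phi\|^2\ge0.$$

Pass to a subsequence of $n$ along which $c_1$ tends to its upper limit and $c_2,\dots,c_T$ converge. Call the limits $\gamma_1,\dots,\gamma_T$. All later coefficients tend to zero by assumption, and $|c_k|\le1$. Take the limit in $n$ by dominated convergence, and then let $|z|\to1$. This shows that $1+2\operatorname{Re}\sum_{k=1}^T\gamma_ke^{ik\theta}\ge0$ for all $\theta$. By (F5), $\gamma_1\le\cos\frac{\pi}{T+2}$. ∎

## Appendix B: Proof of Lemma 11

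Apply (F3) with $d_A=d^2$, $d_B=d^3$ and $\alpha=1/b$. For large $b$, we obtain a subspace $\mathcal S\subset\mathbb C^{d^2}\otimes\mathbb C^{d^3}$ of dimension $s$, with $d^5/b^6\le s\le d^5$. All its unit vectors have entanglement entropy at least $2b-2/b$.

Measure the first factor in the standard basis, and call the outcome $K\in\mathbb Z_d^2$ the *key*. For a pure state, the entropy of the key is at least the entanglement entropy. By concavity, every state on $\mathcal S$ therefore gives
$$S(K)\ge2b-2/b. \tag{9}$$

Let $k=\lceil b^2\rceil$. The input of $\mathcal P_d$ consists of a data system $B=\mathbb C^d$ and $k$ copies of $\mathcal S$, called seed registers. Thus $d'=ds^k$. The channel picks one seed register uniformly at random and measures its key $K$. It applies the Weyl operator labeled by $K$ to $B$ and outputs $B$ alone.

Property 1 follows from $\log d'=b+k\log s$ for large $b$.

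For property 2, label the Kraus operators by the chosen register, a basis vector of the other $k-1$ registers, and a standard basis vector of $\mathbb C^{d^2}\otimes\mathbb C^{d^3}$. Their number is
$$k\,s^{k-1}d^5\le k\,b^6s^k\le b^9d'/d.$$
For large $b$ this is less than $d'$. A constant channel needs at least $d'$ Kraus operators, so $\mathcal P_d$ is not constant.

For property 3, consider $m$ uses. We may measure all $mk$ seed registers, since the unused ones are discarded. Let $\xi$ be the resulting state of the keys $\mathbf K=(K_{i,j})$ and of $B^mZ$, before any Weyl operator is applied.

Conditioned on earlier outcomes, each seed register is in some state on $\mathcal S$. So (9) and the chain rule give $S(\mathbf K)\ge mk(2b-2/b)$. Since the keys are classical, we also have $I(\mathbf K:B^mZ)_\xi\le mb+\log|Z|$. Together these give
$$2bmk-S(\mathbf K|B^mZ)_\xi\le\frac{2mk}{b}+mb+\log|Z|. \tag{10}$$

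Let $J\in\mathbb Z_k^m$ list the chosen registers, and let $K_J=(K_{1,J_1},\dots,K_{m,J_m})$. Consider the map that applies the Weyl operators selected by $K_J$ and then discards the keys. Its output on $\xi^{K_JB^mZ}$, averaged over $J$, is the channel output $\tau$. It maps $\pi^{K_J}\otimes\xi^{B^mZ}$ to $\pi^{B^m}\otimes\tau^Z$, because a uniformly random Weyl operator is completely depolarizing. Therefore
$$\begin{aligned}
mb-S(B^m|Z)_\tau&=D\big(\tau\,\big\|\,\pi^{B^m}\otimes\tau^Z\big)\\
&\le\mathbb E_J\,D\big(\xi^{K_JB^mZ}\,\big\|\,\pi^{K_J}\otimes\xi^{B^mZ}\big)\\
&=2bm-\mathbb E_J\,S(K_J|B^mZ)_\xi\\
&\le2bm-\tfrac1k\,S(\mathbf K|B^mZ)_\xi\\
&\le\frac{2m}{b}+\frac{mb+\log|Z|}{k}.
\end{aligned}$$
The second line uses convexity and data processing. For the fourth line, note that the $k$ lists $J+(a,\dots,a)$, with $a\in\mathbb Z_k$, are each uniformly distributed and together contain every key exactly once. Subadditivity of the conditional entropy then gives the inequality. The last line is (10). Since $k\ge b^2$, property 3 follows. ∎

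## Appendix C: Miscellaneous facts

**(F1)** For a state $\rho$, the function $\tau\mapsto F(\rho,\tau)=\operatorname{Tr}\sqrt{\sqrt\rho\,\tau\sqrt\rho}$ on positive operators is increasing and subadditive. If $\Pi$ is a projector with $\Pi\rho=\rho$, then $F(\rho,\tau)^2\le\operatorname{Tr}\Pi\tau\le\operatorname{Tr}\tau$, by Cauchy–Schwarz.

**(F2)** The output $\tau^{A'R}$ of a memory with $q$ qubits and any classical register is a mixture of pure states of Schmidt rank at most $2^q$. This property is preserved by local operations, including conditioning on local measurements [25]. A pure state $\varphi$ of Schmidt rank $e$ satisfies $\langle\varphi|(\varphi^R)^{-1}|\varphi\rangle=e$, and hence $\varphi\le e\,\mathbb 1\otimes\varphi^R$. Every such mixture therefore obeys $\tau\le2^q\,\mathbb 1\otimes\tau^R$. In particular, on $m$ qubit pairs, its overlap $\langle\Phi|\tau|\Phi\rangle$ with a maximally entangled state is at most $2^{q-m}$.

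**(F3)** [18, Theorem IV.1] Let $d_B\ge d_A\ge3$ and $0<\alpha<\log d_A$. There is a subspace of $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$ of dimension $\big\lfloor\frac{d_Ad_B}{1753}(\alpha/\log d_A)^{5/2}\big\rfloor$ in which every unit vector has entanglement entropy at least $\log d_A-\alpha-\frac{d_A}{d_B\ln2}$.

**(F4)** Let $\mathcal N$ be a finite-dimensional entanglement-breaking channel, and let $L=2^{n(C_C+\delta)}$ with $\delta>0$. Suppose that $Y$ is obtained by measuring the output of $\mathcal N^{\otimes n}$ on an input that depends on a random variable $U$. Then
$$\kappa_n:=\Pr\big(P(Y|U)>L\,P(Y)\big)\to0,$$
uniformly in the input ensemble and the measurement.

Indeed, Shannon's random coding bound [26] gives a code with $M$ messages and average success probability at least $\kappa_n-M/L$. Take $M=\lfloor2^{n(C_C+\delta/2)}\rfloor$. The strong converse for entanglement-breaking channels [27] states that the optimal success probability vanishes at every rate above $C_C$.

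**(F5)** (Fejér; see [22].) If $1+2\operatorname{Re}\sum_{k=1}^T\gamma_ke^{ik\theta}\ge0$ for all real $\theta$, then $|\gamma_1|\le\cos\frac{\pi}{T+2}$.

**(F6)** Let $\|H\|_{s\to k}$ be the norm of a matrix as a map from $\ell^s$ to $\ell^k$, where $k\ge2$ and $1/s+1/k=1$. The Riesz–Thorin theorem gives
$$\|H\|_{s\to k}\le\|H\|_{1\to\infty}^{1-2/k}\,\|H\|_{2\to2}^{2/k}.$$
Since $s\le k$, the identity has norm 1, and Minkowski's inequality gives $\|H\otimes H'\|_{s\to k}\le\|H\|_{s\to k}\|H'\|_{s\to k}$ [28].
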